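# COMPUTING THE GREEDY *b*-MATCHING WITHOUT SORTING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Greedy, locally dominant edge, and $b$-Suitor algorithms all return the same $b$-Matching of an edge-weighted graph with $n$ vertices and $m$ edges. We ask whether finding this matching requires the work of sorting, and show that it does not. When each weight fits in a machine word, we compute it deterministically in $O(n+m)$ time on the word RAM with multiplication, for all capacities $b(v)$ and all word lengths. The same algorithm takes linear time on hypergraphs of any rank. When weights can only be compared, we give deterministic algorithms for simple graphs that take $O(n+m\log\log n)$, $O(n+m\log(2\beta))$, and $O(m+n\log n\log\log n)$ time, where $\beta$ is the largest capacity. The last two bounds also hold for hypergraphs of fixed rank. The method further gives an optimal priority queue on the edges of a graph under vertex and edge deletions. We leave open whether comparisons alone give linear time on sparse graphs with unbounded capacities.

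**Key words.** $b$-matching, greedy algorithm, linear time, partial sorting

**AMS subject classifications.** 05C70, 05C85, 68P10, 68W40

## 1. Introduction.

We give algorithms that find the output of the Greedy algorithm for weighted $b$-Matching without sorting the edges or the adjacency lists. Greedy examines the edges from heaviest to lightest, and keeps an edge if each endpoint $v$ lies on fewer than $b(v)$ edges kept so far. In a graph, the result has at least half the maximum weight [14]. It is also the output of the $b$-Suitor algorithm of Khan et al. [12], whatever the order in which that algorithm processes the vertices.

Khan et al. found that sorting whole adjacency lists is too slow, and their fastest variant sorts each list in small batches. Its running time is $O(m(c+\log\beta))$, where $c$ is the largest number of batches that a vertex needs. They observed that few batches are needed in practice, but this is not a worst-case guarantee.

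Their observation raises a question about the matching itself: how much of the order of the edges must an algorithm discover in order to find it? For $b\equiv1$ in graphs, Preis [16] showed that linear time suffices. For arbitrary capacities and weights, we know of no earlier worst-case bound better than the cost of sorting the adjacency lists.

We obtain the following results. All algorithms are deterministic.

1. For word-sized weights, the greedy $b$-Matching of any graph or hypergraph can be computed in linear time on the word RAM. With comparisons only, the same algorithm takes $O(n+m\log\log n)$ time on simple graphs (Theorem 3.7).
2. For graphs and hypergraphs of fixed rank, a comparison-based algorithm takes $O(n+m\log(2\beta))$ time (Theorem 4.2). Thus the bound that [12] supports empirically can be attained in the worst case, and Preis's theorem extends to hypergraphs of fixed rank.
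3. For the same inputs, another comparison-based algorithm takes $O(m+n\log n\log\log n)$ time (Theorem 4.5). This is linear for all capacities once the average degree is at least $\log n\log\log n$.
4. Any online sequence of $q$ vertex deletions, edge deletions, and heaviest-edge queries on a graph can be served in $O(n+m+q\log m)$ time with comparisons only. This is optimal for $1\le q\le m$ (Theorem 5.1).

The results share one idea. An edge is examined only when it is near the front of the list at *all* of its endpoints. If Greedy rejects such an edge, then at one endpoint the edge lies close behind the last matched edge. Each vertex has only one such place, so few rejected edges are ever examined.

Section 2 fixes notation and reviews earlier work. Section 3 presents the linear time algorithm. Section 4 develops two variants that divide the adjacency lists on demand, and section 5 gives the priority queue. We conclude in section 6.

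## 2. Background.

Let $G=(V,E)$ be a hypergraph with $n$ vertices and $m$ weighted edges. An edge is a nonempty set of vertices, called its *endpoints*. The *rank* $k$ is the largest size of an edge, so a graph has rank two. We write $E(v)$ for the set of edges at $v$, and put

$$\delta(v)=|E(v)|,\qquad N=\sum_{v}\delta(v)\le km,\qquad \beta=\max_v b(v).$$

Ties in weight are broken by edge index. We write $e\succ f$ if $e$ is heavier than $f$ in the resulting total order.

Throughout, $M$ denotes the output of Greedy. An edge $e$ belongs to $M$ if and only if each endpoint $v$ lies on fewer than $b(v)$ edges of $M$ that are heavier than $e$.

In $O(n+N)$ time we can remove the vertices of capacity zero with their edges, remove isolated vertices, and lower each capacity to at most the degree. This does not change $M$. We therefore assume $1\le b(v)\le\delta(v)$, so that $n\le N$. We also assume $m\ge4$. Logarithms are to base two, and

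$$L=\lceil\log m\rceil .$$

We use two models. A *comparison-based* algorithm runs on an ordinary RAM but accesses weights only by comparing two of them. We count all of its operations, and not only the comparisons. The *word RAM* has words of $\omega\ge\log(n+N)$ bits, the usual instructions including multiplication, and the usual fixed set of constants depending on $\omega$. Each weight is then an unsigned integer stored in one word. This covers nonnegative floating point numbers, which are ordered as their bit patterns are. A weight and its tie-breaking index occupy two words, and double words can be simulated at constant cost.

Besides binary heaps and balanced search trees, we use three published tools.

* The median of $s$ elements can be found in $O(s)$ time by comparisons [3].
* A Fibonacci heap with at most $s$ elements supports insertion and finding the maximum in $O(1)$ amortized time, and deletion in $O(\log s)$ amortized time [5].
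* On the word RAM, a set of $s$ words can be maintained deterministically under insertion, rank, and select in $O(1+\log s/\log\omega)$ time per operation [15].

**2.1. Earlier algorithms for the greedy matching.** Preis [16] matches *locally dominant* edges, which are heavier than all remaining adjacent edges. He obtains linear time by scanning the two endpoints of an edge in step, so that the work at one endpoint is paid for by the edges removed at the other. The Suitor algorithm of Manne and Halappanavar [13] finds the same matching through proposals.

The $b$-Suitor algorithm [12] extends proposals to general capacities. With sorted adjacency lists it takes $O(m\log\Delta)$ time, where $\Delta$ is the maximum degree. No comparison-based implementation of its proposal rule can take linear time. On disjoint stars with $\beta$ leaves and center capacity $\beta$, each center proposes to all its leaves in decreasing order of weight, and finding these orders takes $\Omega(m\log\beta)$ comparisons.

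Bakhshan et al. [1] compute $M$ in hypergraphs in parallel. Their algorithm sorts the adjacency lists, and its expected work is linear when the order of the edges is uniformly random.

On the word RAM, Greedy can use integer sorting. This takes $O(m\log\log m)$ time deterministically [7], or $O(m\sqrt{\log\log m})$ expected time [8]. Sorting takes linear time for $O(\log m)$-bit weights, and expected linear time for sufficiently long words [2]. No linear bound is known for all word lengths.

Other fast algorithms return different matchings. Mestre [14] gives a half-approximation in $O(\beta m)$ time, and Huang and Pettie [9] give a $(1-\epsilon)$-approximation in near-linear time for fixed $\epsilon$. Our subject is the exact computation of $M$.

**2.2. Related techniques.** Cutting each adjacency list into about $\log n$ ordered groups is the first step of Yao's minimum spanning tree algorithm [17]. Using constant time search in small sets to obtain a linear time graph algorithm is due to Fredman and Willard [6]. Splitting a list at medians on demand is the deferred data structuring of Karp, Motwani, and Raghavan [11]. Our rule for when to split combines rent-or-buy accounting [10] with Preis's idea of doing equal work at all endpoints.

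Eppstein's quadtree [4] maintains a closest pair among $n$ objects in $O(n)$ time per update after $O(n^2)$ preprocessing. For deletions, Theorem 5.1 is a counterpart for sparse graphs.

## 3. A linear time algorithm.

**3.1. The Window algorithm.** Each of our matching algorithms grows a set $F$ of matched edges, initially empty. The *residual capacity* of $v$ is $r(v)=b(v)-|F\cap E(v)|$. An edge is *live* if it is not in $F$ and all of its endpoints have positive residual capacity. An edge that stops being live never becomes live again.

Each list $E(v)$ is partitioned into *blocks*. A block is an interval of $E(v)$ in the order $\succ$, and it retains its edges after they stop being live. We know the order of the blocks but not the order inside a block. The *window* of $v$ is its heaviest block that contains a live edge. A live edge is *active* if it lies in the window of every one of its endpoints. The heaviest live edge of $G$ is always active.

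The operation Match$(e)$ adds $e$ to $F$, records which edges are no longer live, and then updates the windows and the set of active edges.

Algorithm 1 uses fixed blocks with at most

$$c(v)=\lceil\delta(v)/L\rceil$$

edges each. An active edge is matched at once if every endpoint has room for a whole block. Otherwise it waits in a binary heap $H$.

**Algorithm 1.** Window. **Input:** A weighted hypergraph $G$ and capacities $b$. **Output:** The greedy $b$-Matching.

```
partition each E(v) into blocks of at most c(v) edges
Q = the active edges;  H = ∅;  F = ∅
    (every edge that becomes active later is appended to Q)
while some edge is live do
    if Q ≠ ∅ then
        remove an edge e from Q
        if e is live then
            if r(v) ≥ c(v) for every endpoint v of e then Match(e)
            else insert e into H
    else
        remove the heaviest edge e from H
        if e is live then Match(e)
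return F
```

For an example, take adjacent vertices $u$ and $w$ with $b(u)=2$ and $b(w)=1$, and name edges by their weights. The edge $uw$ is 6. The vertex $u$ has pendant edges 9, 4, 1, and $w$ has pendant edges 8, 7, 2. The blocks are $\{9,6\},\{4,1\}$ at $u$ and $\{8,7\},\{6,2\}$ at $w$.

Initially 9, 8, and 7 are active. Edge 9 is matched at once, while 8 and 7 enter the heap. Matching 8 removes 7, 6, and 2. The window of $u$ then advances, 4 and 1 enter the heap, and 4 is matched. Edge 6 was never active, although it was for a time the heaviest live edge at $u$. The rejected edges that did reach the heap, 7 and 1, share blocks with the lightest matched edges at $w$ and $u$.

**3.2. Proof of correctness.** Every edge $e\notin M$ has an endpoint $w$ that lies on exactly $b(w)$ edges of $M$, all heavier than $e$. Fix one such endpoint and call it $\kappa(e)$. For a vertex $w$ covered by $M$, let $g(w)$ be the lightest edge of $M\cap E(w)$. These objects are used only in the analysis.

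Part (c) of the first lemma is the capacitated form of local dominance, which is also the voting rule of [1].

LEMMA 3.1. *Suppose that $F\subseteq M$.*

(a) *Every edge of $M\setminus F$ is live, and at most $r(v)$ of these edges contain $v$.*

(b) *If $e\notin M$ is live and $w=\kappa(e)$, then $w$ lies on exactly $r(w)\ge1$ live edges of $M$, all heavier than $e$.*

(c) *A live edge $e$ belongs to $M$ if each endpoint $v$ lies on fewer than $r(v)$ live edges heavier than $e$.*

*Proof.* The number of edges of $M\setminus F$ at $v$ is $|M\cap E(v)|-|F\cap E(v)|\le r(v)$. In particular, every endpoint of such an edge has positive residual capacity. This gives (a). Equality holds at $w=\kappa(e)$, and $r(w)\ge1$ because $e$ is live. This gives (b), and (c) follows from (b). ∎

LEMMA 3.2. *Algorithm 1 terminates with $F=M$.*

*Proof.* The blocks are fixed, so an active edge remains active as long as it is live. Hence each edge enters $Q$ at most once and $H$ at most once. We show by induction that $F\subseteq M$.

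Suppose that $e$ is matched on leaving $Q$. At an endpoint $v$, every live edge heavier than $e$ lies in the window together with $e$. There are at most $c(v)-1<r(v)$ such edges, so $e\in M$ by Lemma 3.1(c).

Now suppose that $Q$ is empty, and let $e^*$ be the heaviest live edge. It is active, so it has passed through $Q$ and entered $H$. It is still in $H$, since it would have been matched on leaving. Thus $H$ is nonempty, and if the edge removed from $H$ is live, then it is $e^*$. Again Lemma 3.1(c) applies.

Each iteration removes an edge from $Q$ or $H$, so the algorithm stops. At that point no edge is live, and $F=M$ by Lemma 3.1(a). ∎

**3.3. Running time.** The next lemma locates the rejected edges that can become active. It holds for any partition into blocks, and we use it again in section 4.

LEMMA 3.3. *Suppose that $F\subseteq M$ and that $e\notin M$ is active. Then the window of $w=\kappa(e)$ contains the two distinct edges $e$ and $g(w)$.*

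*Proof.* By Lemma 3.1(b), there is a live edge $h\in M\cap E(w)$, and $h\succeq g(w)\succ e$. The window of $w$ contains $e$, and no heavier block contains a live edge. Hence the window contains $h$. Being an interval of $E(w)$, it also contains $g(w)$. ∎

LEMMA 3.4. *Algorithm 1 inserts at most $2N/L$ edges into $H$.*

*Proof.* By Lemma 3.3, an inserted edge $e\notin M$ lies in the block of $w=\kappa(e)$ that contains $g(w)$, and $e\ne g(w)$. Each vertex $w$ accounts for at most $c(w)-1$ such edges.

Assign an inserted edge $e\in M$ to an endpoint $v$ that has $r(v)\le c(v)-1$ at the time of insertion. Consider the first moment at which $r(v)\le c(v)-1$. Every edge assigned to $v$ is in $M\setminus F$ at that moment, so there are at most $c(v)-1$ of them by Lemma 3.1(a).

The total is at most $2\sum_v(c(v)-1)\le2N/L$. ∎

The blocks are built by the standard technique of regular sampling. We include the argument for completeness.

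LEMMA 3.5. *The list $E(v)$ can be partitioned into blocks of at most $c(v)$ edges in $O(\delta(v))$ time on the word RAM, and in $O(\delta(v)\log L)$ time by comparisons.*

*Proof.* On a set of at most $8L^2$ edges, insertion, rank, and select take $O(1)$ time on the word RAM by [15], since $\omega\ge L$. With a balanced tree they take $O(\log L)$ time. Let $T$ be the cost of one such operation, and put $d=\delta(v)$. If $d<8L^2$, sort the list in $O(dT)$ time and use blocks of one edge.

Otherwise divide the list arbitrarily into $t=\lceil d/(8L^2)\rceil\le d/(4L^2)$ groups of at most $8L^2$ edges. Sort each group and mark every $L$th edge in it. Sort the at most $d/L$ marked edges by mergesort, in $O((d/L)\log m)=O(d)$ time.

Let $s=\lfloor d/(2L^2)\rfloor\ge d/(4L^2)$, and call every $s$th marked edge a splitter. There are at most $4L$ splitters. Define the blocks by cutting the order on $E(v)$ just after each splitter. One rank query among the splitters finds the block of an edge, so the total time is $O(dT)$.

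A block contains at most $s$ marked edges. If it contains $j$ marked edges of a group, then it contains fewer than $(j+1)L$ edges of that group. Its size is therefore at most $(s+t)L\le d/L$. ∎

We state the bookkeeping cost in a form that allows windows to be split, as they will be in section 4.

LEMMA 3.6. *Let $S$ be the total size of all blocks created during a run. The live edges, the windows, and a list of the active edges can be maintained in $O(N+S)$ total time.*

*Proof.* Keep the blocks of each vertex in an ordered linked list. Each block stores its number of live edges. Each edge stores a pointer to its block at each endpoint, and the number of windows that contain it.

The list $E(v)$ is scanned once, when $r(v)$ reaches zero. An edge $e$ stops being live once, at cost $O(|e|)$. A block is skipped or becomes a window at most once, and a window lasts until it is split or has no live edge. We scan a block when it is created, when it becomes a window, and when it ceases to be one. These scans update the pointers and counts and reveal every other change of activity. Each change takes constant time in a doubly linked list of active edges. ∎

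THEOREM 3.7. *For every hypergraph and all capacities, the greedy $b$-Matching can be computed deterministically in $O(N)$ time on the word RAM with word-sized weights, and in $O(N\log\log m)$ time by a comparison-based algorithm.*

*Proof.* Algorithm 1 is correct by Lemma 3.2, and Lemma 3.5 builds its blocks within the stated bounds. Bookkeeping takes $O(N)$ time by Lemma 3.6, since $S=N$. Testing the edges that leave $Q$ takes $O(\sum_e|e|)=O(N)$ time. By Lemma 3.4 there are $O(N/L)$ heap operations, each taking $O(L)$ time. ∎

## 4. Variants that split on demand.

In the comparison model, the only superlinear step of Algorithm 1 is the construction of the blocks. We now split a block only after enough work has been spent on its edges to pay for the split. From here on the rank $k$ is fixed, so $N=O(m)$, and hidden constants may depend on $k$.

**4.1. The charging rule.** Initially $E(v)$ is a single block. Every block has a counter, which is zero when the block is created. Algorithm 2 depends on an integer $\lambda\ge0$ and is called only on active edges.

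**Algorithm 2.** The function Charge.

```
function Charge(e)
    for each endpoint v of e do
        X = the window of v
        if |X| ≥ 2 then
            add 1 to the counter of X
            if the counter of X equals |X| + λ then
                split X into its ⌈|X|/2⌉ heaviest edges and the rest
```

The blocks ever created at $v$ form a binary tree with root $E(v)$. A block $X$ at depth $j$ has at most $\lceil\delta(v)/2^j\rceil$ edges. Consequently,

$$|X|\ge2\quad\Longrightarrow\quad j<\log\delta(v)\ \text{ and }\ |X|\le2\delta(v)/2^j. \tag{4.1}$$

LEMMA 4.1. *Consider a run with $C$ calls to Charge.*

(a) *These calls and the bookkeeping of Lemma 3.6 take $O(N+C)$ time. At most $kC/(2+\lambda)$ blocks are split.*

(b) *The counters of all blocks ever created at $v$ that contain a given edge sum to at most $4\delta(v)+\lambda\lceil\log\delta(v)\rceil$.*

(c) *If $F\subseteq M$ throughout, then at most $4N+\lambda\sum_v\lceil\log\delta(v)\rceil$ calls are made on edges outside $M$.*

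*Proof.* The counters sum to at most $kC$. Splitting $X$ takes $O(|X|)$ time by median selection and is preceded by $|X|+\lambda$ increments of its counter. Thus $S\le N+kC$, and (a) follows.

At each depth at most one block contains the given edge, and its counter is at most $|X|+\lambda$. Blocks of one edge have counter zero. Summing with (4.1) gives (b).

By Lemma 3.3, a call on $e\notin M$ increments the counter of a block of $w=\kappa(e)$ that contains $g(w)$. Summing (b) over all such $w$ gives (c). ∎

Part (c) holds however the active edges are chosen for charging. In designing an algorithm, we therefore only need to limit the calls on edges of $M$.

**4.2. Small capacities.** The first variant needs no heap.

**Algorithm 3.** Lazy Window, with $\lambda=0$.

```
while there is an active edge e do
    if the window of every endpoint of e is {e} then Match(e)
    else Charge(e)
return F
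```

THEOREM 4.2. *On hypergraphs of fixed rank, the comparison-based Algorithm 3 computes the greedy $b$-Matching in time*

$$O\Big(\sum_v\delta(v)\log(2b(v))\Big)=O(m\log(2\beta)).$$

*Proof.* A matched edge is the heaviest live edge at each of its endpoints, so $F\subseteq M$ by Lemma 3.1(c).

Every call Charge$(e)$ increments the counter of a block that contains an edge of $M$. For $e\in M$, this holds because some window of $e$ has at least two edges. For $e\notin M$, it follows from Lemma 3.3. At depth $j$, the vertex $v$ has at most $\min\{2^j,b(v)\}$ blocks that meet $M$. By (4.1),

$$C\le\sum_v\sum_{j\ge0}\min\{2^j,b(v)\}\,\frac{2\delta(v)}{2^j}\le\sum_v2\delta(v)\big(\log b(v)+3\big).$$

Lemma 4.1(a) gives the running time. At termination no edge is active, hence none is live, and $F=M$ by Lemma 3.1(a). ∎

**4.3. Arbitrary capacities.** The factor $\log(2\beta)$ arises because Algorithm 3 isolates every matched edge in a block of its own. The second variant matches edges in batches, and uses a heap of batches to decide which one is safe. It takes $\lambda=L$.

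While $r(v)\ge1$, let $\rho(v)$ be the largest power of two not exceeding $r(v)$. A *phase* of $v$ is a maximal period during which $r(v)\ge1$ and $\rho(v)$ is constant. During a phase, active edges *register* at $v$ after paying a fee of

$$f(v)=\left\lceil\frac{L}{\rho(v)}\right\rceil+\left\lceil\log\frac{2\delta(v)}{\rho(v)}\right\rceil \tag{4.2}$$

calls to Charge. A registration lasts until the end of the phase, even if the edge stops being active. A pair $(e,v)$ with $v\in e$ is *pending* if $e$ is active and not registered at $v$.

The edges registered at $v$ are stored in a sequence of *buckets* with decreasing *keys*, held in a balanced search tree. A key is an edge or the symbol $-\infty$, which is lighter than every edge. The buckets obey four rules.

1. A phase begins with one empty bucket, whose key is $-\infty$.
2. A registering edge $e$ joins the first bucket whose key $a$ satisfies $e\succeq a$.
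3. When a bucket reaches $\rho(v)+1$ edges, its $\lceil(\rho(v)+1)/2\rceil$ heaviest edges move to a new bucket just before it. The key of the new bucket is the lightest of these edges.
4. When the phase ends, all buckets of $v$ are discarded and all registrations at $v$ are canceled.

Thus, between registrations, a bucket has at most $\rho(v)$ edges. Each of them is at least as heavy as the key of its bucket, and lighter than the keys of all earlier buckets.

The key of a block is its lightest edge, whether live or not. A binary heap $H$ holds blocks and buckets, ordered by key. Every block, and every bucket whose key is not $-\infty$, enters $H$ when it is created. A block that is split is replaced in $H$ by its halves, and a bucket that is discarded leaves $H$.

**Algorithm 4.** Batch Window, with $\lambda=L$.

```
paid(e,v) = 0 for every edge e and endpoint v
while some edge is live do
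    if there is a pending pair (e,v) then
        if paid(e,v) < f(v) then
            add 1 to paid(e,v);  Charge(e)
        else
            register e at v;  paid(e,v) = 0
    else
        remove from H a block or bucket Y with the heaviest key
        Z = the live edges of Y
        if Y is a bucket then discard it
        for each e in Z do Match(e)
return F
```

LEMMA 4.3. *Algorithm 4 maintains $F\subseteq M$.*

*Proof.* Consider an iteration with no pending pair, and assume $F\subseteq M$. A block or bucket chosen as $Y$ in an earlier iteration has no live edge. Hence every current block with a live edge is in $H$, and in particular $H$ is nonempty. Likewise, every live edge registered at a vertex lies in one of its current buckets.

Let $a$ be the heaviest key in $H$. Let $e\succeq a$ be a live edge and $v$ one of its endpoints. The window of $v$ is in $H$, so its lightest edge is no heavier than $a$. Thus $e$ does not lie in a block lighter than the window. Being live, it does not lie in a heavier block either. This holds at every endpoint, so $e$ is active. Since no pair is pending, $e$ is registered at $v$.

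If $e$ were not in the first bucket of $v$, that bucket would be in $H$ with a key heavier than $e$, contrary to the choice of $a$. So all live edges at $v$ that are at least as heavy as $a$ lie in one bucket. There are at most $\rho(v)\le r(v)$ of them, and $e$ is one. By Lemma 3.1(c), $e\in M$.

Every edge of $Z$ is live and at least as heavy as $a$, so $Z\subseteq M$. By Lemma 3.1(a), each remains live until it is matched. ∎

Put

$$\Phi=N+L\sum_v\log(2\delta(v)).$$

LEMMA 4.4. *Algorithm 4 makes $O(\Phi)$ calls to Charge.*

*Proof.* Lemma 4.1(c) bounds the calls on edges outside $M$.

Consider a phase of $v$ with $\rho(v)=\rho$. It begins with $r(v)<2\rho$, so by Lemma 3.1(a) fewer than $2\rho$ edges of $M\cap E(v)$ are live during the phase. For each such edge $e$, the pair $(e,v)$ causes at most $f(v)$ calls in the phase. Indeed, each call raises $\mathrm{paid}(e,v)$, and after registration the pair is not pending again in this phase.

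The values $\rho$ of different phases of $v$ are distinct powers of two, none larger than $\delta(v)$. The number of calls caused by pairs $(e,v)$ with $e\in M$ is therefore at most

$$\sum_\rho2\rho\left(\frac L\rho+\log\frac{2\delta(v)}\rho+2\right)=O\big(L\log(2\delta(v))+\delta(v)\big).$$

Here we used $\sum_\rho\rho\le2\delta(v)$ and $\sum_\rho\rho\log(2\delta(v)/\rho)\le\delta(v)\sum_{i\ge0}(i+2)2^{-i}$. Summing over $v$ completes the proof. ∎

THEOREM 4.5. *On hypergraphs of fixed rank, and for all capacities, the comparison-based Algorithm 4 computes the greedy $b$-Matching in $O(m+n\log n\log\log n)$ time.*

*Proof.* Let $C=O(\Phi)$ be the number of calls to Charge. The heap has $O(N)$ entries, so each heap operation takes $O(L)$ time. We account for the work in three parts.

*Blocks.* By Lemma 4.1(a), charging and bookkeeping take $O(N+C)$ time. This also covers finding the key of each block and scanning it if it is chosen as $Y$. Only $n+O(C/L)$ blocks are created, so their heap operations take $O(nL+C)$ time.

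*Buckets.* Consider a phase of $v$ with $\rho(v)=\rho$ and $t$ registrations. An edge registers at most once in the phase, so $t\le\delta(v)$. The initial bucket, and either part of a split bucket, must receive at least $\lfloor(\rho+1)/2\rfloor\ge\rho/2$ more edges before it splits. Hence there are at most $2t/\rho$ splits, and the search tree has at most $1+2\delta(v)/\rho$ entries.

Finding the bucket of an edge thus takes $O(\log(2\delta(v)/\rho))$ time. A split takes $O(\rho+L)$ time, including the insertion of the new bucket into the tree and $H$ and its eventual removal. Scanning buckets and canceling registrations take constant time per registration. By (4.2), the total for the phase is $O(tf(v))$, plus $O(L)$ to start it.

Each registration is preceded by at least $f(v)$ calls recorded in $\mathrm{paid}(e,v)$, and the reset ensures that no call is counted twice. The terms $tf(v)$ therefore sum to at most $C$. There are at most $\sum_v\log(2\delta(v))$ phases, so starting them takes $O(\Phi)$ time.

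*Pending pairs.* We keep these in a doubly linked list. It changes only when an edge changes activity or a registration is made or canceled. Each such event takes constant time and has been counted above.

These bounds apply to every initial part of the run, so the algorithm stops within $O(\Phi)$ time. Its output is $M$ by Lemmas 4.3 and 3.1(a). Finally,

$$L\log(2\delta(v))=L\log L+L\log\frac{2\delta(v)}{L}\le L\log L+2\delta(v),$$

so $\Phi=O(m+nL\log L)$. If $m\le n^2$, then $L=O(\log n)$. Otherwise $nL\log L=O(m)$. ∎

## 5. A priority queue with vertex deletions.

The charging rule does not depend on why vertices disappear. Consider three operations on a weighted hypergraph: report the heaviest remaining edge, delete an edge, and delete a vertex together with all of its edges. An ordinary heap spends logarithmic time on every edge removed by a vertex deletion. We avoid this cost as follows.

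In this section *live* means not yet deleted. We keep blocks, windows, and active edges as in section 4.1, with $\lambda=0$, together with a Fibonacci heap $H$ of edges. An edge leaves $H$ when it is deleted. To answer a query, repeat the following step while some active edge $e$ is not in $H$:

> If the window of every endpoint of $e$ is $\{e\}$, or if $e$ has been charged $L$ times in all, insert $e$ into $H$. Otherwise call Charge$(e)$.

Then report the maximum of $H$. The answer is correct because the heaviest live edge is active.

THEOREM 5.1. *On a hypergraph of fixed rank, this deterministic comparison-based structure serves any online sequence of $q$ operations in $O(n+m+q\log m)$ total time, including initialization. For $1\le q\le m$, every comparison-based structure needs $\Omega(m+q\log m)$ comparisons in the worst case.*

*Proof.* Lemma 3.6 and parts (a) and (b) of Lemma 4.1 apply unchanged. Let $h(v)$ be the heaviest live edge at $v$ just before $v$ is deleted, or at the end of the sequence if $v$ is never deleted, whenever such an edge exists.

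Call an edge *special* if it is removed by an edge deletion or equals $h(v)$ for a deleted vertex $v$. There are at most $q$ special edges, and each is charged at most $L$ times. Any other edge $e$ falls into one of two cases.

1. The edge $e$ is removed by the deletion of a vertex $w$. Whenever $e$ is active, $h(w)$ is live and heavier than $e$, so the window of $w$ contains both. Every call on $e$ therefore increments the counter of a block of $w$ containing $h(w)$. Moreover, this window is never $\{e\}$, so $e$ can enter $H$ only after $L$ calls.
2. The edge $e$ is never removed. Every call on $e$ increments the counter of the window of some endpoint $v$. This window contains $h(v)$, because $h(v)$ is live and $h(v)\succeq e$.

Lemma 4.1(b) now gives $C\le qL+4N$. There are at most $m$ insertions into $H$, each of constant amortized cost. By the first case there are at most $q+C/L$ deletions from $H$, each of amortized cost $O(L)$. Together with Lemma 4.1(a), this proves the upper bound.

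For the lower bound, a single query needs $m-1$ comparisons. Alternating queries with deletions of the reported edge lists the $t=\lfloor q/2\rfloor$ heaviest edges in order. This needs at least $\log\big(m!/(m-t)!\big)\ge t\log(m/2)$ comparisons. ∎

Greedy can be run on this structure by repeatedly taking the heaviest remaining edge, deleting it, and deleting any endpoint that has reached its capacity. For fixed rank, this lists $M$ in decreasing order of weight in $O(m+|M|\log m)$ time.

## 6. Conclusions.

With word-sized weights, the matching returned by Greedy and $b$-Suitor can be found in deterministic linear time on the word RAM, for all capacities. With comparisons alone, the time on simple graphs is linear when the capacities are bounded or the average degree is at least $\log n\log\log n$, and it is always within a factor $O(\log\log n)$ of linear.

We have not settled whether a comparison-based algorithm can take linear time on sparse graphs with unbounded capacities. We have also not implemented the algorithms. Algorithm 3 uses only counters, lists, and median selection, and it allows the active edges to be processed in any order. It is the natural candidate for an experimental comparison with the partially sorted variants of $b$-Suitor.

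## REFERENCES

[1] S. Bakhshan, D. Grosu, H. Reinstädtler, and C. Schulz, *A Parallel Greedy Algorithm for Maximal b-Matching in Hypergraphs*, preprint, arXiv:2611.15615, 2026.

[2] D. Belazzougui, G. S. Brodal, and J. S. Nielsen, *Expected linear time sorting for word size $\Omega(\log^2 n\log\log n)$*, in Proceedings of SWAT, 2014, pp. 26–37.

[3] M. Blum, R. W. Floyd, V. Pratt, R. L. Rivest, and R. E. Tarjan, *Time bounds for selection*, J. Comput. System Sci., 7 (1973), pp. 448–461.

[4] D. Eppstein, *Fast hierarchical clustering and other applications of dynamic closest pairs*, ACM J. Exp. Algorithmics, 5 (2000).

[5] M. L. Fredman and R. E. Tarjan, *Fibonacci heaps and their uses in improved network optimization algorithms*, J. ACM, 34 (1987), pp. 596–615.

[6] M. L. Fredman and D. E. Willard, *Trans-dichotomous algorithms for minimum spanning trees and shortest paths*, J. Comput. System Sci., 48 (1994), pp. 533–551.

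[7] Y. Han, *Deterministic sorting in $O(n\log\log n)$ time and linear space*, J. Algorithms, 50 (2004), pp. 96–105.

[8] Y. Han and M. Thorup, *Integer sorting in $O(n\sqrt{\log\log n})$ expected time and linear space*, in Proceedings of FOCS, 2002, pp. 135–144.

[9] D. Huang and S. Pettie, *Approximate Generalized Matching: f-Factors and f-Edge Covers*, preprint, arXiv:1706.05761, 2017.

[10] A. R. Karlin, M. S. Manasse, L. Rudolph, and D. D. Sleator, *Competitive snoopy caching*, Algorithmica, 3 (1988), pp. 79–119.

[11] R. M. Karp, R. Motwani, and P. Raghavan, *Deferred data structuring*, SIAM J. Comput., 17 (1988), pp. 883–902.

[12] A. Khan, A. Pothen, M. M. A. Patwary, N. R. Satish, N. Sundaram, F. Manne, M. Halappanavar, and P. Dubey, *Efficient approximation algorithms for weighted b-matching*, SIAM J. Sci. Comput., 38 (2016), pp. S593–S619.

[13] F. Manne and M. Halappanavar, *New effective multithreaded matching algorithms*, in Proceedings of IPDPS, 2014, pp. 519–528.

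[14] J. Mestre, *Greedy in approximation algorithms*, in Proceedings of ESA, 2006, pp. 528–539.

[15] M. Pătraşcu and M. Thorup, *Dynamic integer sets with optimal rank, select, and predecessor search*, in Proceedings of FOCS, 2014, pp. 166–175.

[16] R. Preis, *Linear time 1/2-approximation algorithm for maximum weighted matching in general graphs*, in Proceedings of STACS, 1999, pp. 259–269.

[17] A. C. Yao, *An $O(|E|\log\log|V|)$ algorithm for finding minimum spanning trees*, Inform. Process. Lett., 4 (1975), pp. 21–23.
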